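# Open-Loop Stackelberg Solutions of Discrete-Time Affine-Quadratic Games with Arbitrarily Many Leaders and Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider affine-quadratic games with $T$ stages, a $p$-dimensional state and $L$ hierarchical levels of $n_1,\dots,n_L$ players. We give necessary and sufficient conditions for a unique open-loop Stackelberg solution. Whenever they hold, the solution is generated by a forward recursion of dimension $\frac p2\left[\prod(1+n_l)+\prod(1-n_l)\right]$. For almost every convex game, and away from the ends of the horizon, no continuous summary of the past inputs of smaller dimension determines the future states. For some stable games, even a fixed positive error requires a dimension exponential in $L$. This obstacle disappears if the players have common weights, the state weight is positive definite, the uncontrolled system is exponentially stable, and cross control weights are at most twice the own weights. The solution can then be approximated with a number of operations linear in $T$ and polynomial in the number of players. The factor two is sharp for the underlying decay estimate.

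## 1 Introduction

Hierarchical dynamic games describe situations in which some decision makers commit themselves before others, as in economic policy, supply chains and multi-robot planning.

Hungerländer (2008, Theorem 10) [10] treats the open-loop affine-quadratic game with one leader and $n-1$ followers; see also [11]. His solution is a forward recursion of dimension $np$ whose coefficients are computed backward in time. It requires that certain matrices arising during the computation be invertible. The case of several leaders is left open there.

This paper has four aims:

- to extend that theorem to any number of leaders and levels, with necessary and sufficient conditions and a recursion that works whenever the solution is unique (Theorems 1 and 2);
- to prove that the dimension of this recursion is minimal for almost every convex game, except near the ends of the horizon (Theorem 3);
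- to show that exponential growth of the dimension in the number of levels can persist when a fixed error is allowed (Theorem 4);
- to remove this growth, for approximate solutions, in stable games with common weights whose cross control weights are at most twice the own weights (Theorem 5).

Earlier work is discussed at the head of the relevant subsections. Operation counts refer to exact arithmetic. The lower bounds concern memory in the sense of Definition 3, and not running time.

## 2 Basic Definitions and Basic Insights

### 2.1 Game structure

We keep the state equation and the costs of [10] and change only the order of play. A prime denotes transposition, and unmarked norms are Euclidean or spectral.

**Definition 1.** An *affine-quadratic game with $L$ levels* has stages $K=\{1,\dots,T\}$ and $n$ players, divided into nonempty levels $N_1,\dots,N_L$ of sizes $n_1,\dots,n_L$. The state $x_k\in\mathbb R^p$, the controls $u_k^i\in\mathbb R^{m_i}$ and the costs satisfy

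$$x_k=A_kx_{k-1}+\sum_jB_k^ju_k^j+s_k,\tag{1}$$

$$J^i=\frac12\sum_{k\in K}\Big[(x_k-\tilde x_k^i)'Q_k^i(x_k-\tilde x_k^i)+\sum_j(u_k^j-\tilde u_k^{ij})'R_k^{ij}(u_k^j-\tilde u_k^{ij})\Big],\tag{2}$$

with symmetric $Q_k^i$ and $R_k^{ij}$. The game is *convex* if $Q_k^i\ge0$, $R_k^{ij}\ge0$ and $R_k^{ii}>0$ throughout. It is a *chain* if all $n_l=1$.

We write $m=\max m_i$, absorb $A_1x_0$ into $s_1$, and put $A_1=0$. A symbol without stage index denotes the stacked vector or the block diagonal matrix. Let $D$ have diagonal blocks $I$, blocks $-A_k$ in the positions $(k,k-1)$, and zeros elsewhere. With

$$v_l=s+\sum_{j\in N_{l+1}\cup\dots\cup N_L}B^ju^j\qquad(0\le l\le L),\tag{3}$$

equation (1) reads $Dx=v_0$. The vector $\omega$ collects $s$ and all targets $\tilde x^i,\tilde u^{ij}$.

### 2.2 Solution concept

Level $L$ announces its control sequences first and level 1 last. A player is *above* another if his level has the larger index.

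**Definition 2.** Every game is *solvable up to level 0*. Suppose that a game is solvable up to level $l-1$, and substitute the responses of the levels $1,\dots,l-1$ into the costs of the players in $N_l$. The game is *solvable up to level $l$* if these players then have exactly one Nash equilibrium for every choice of the controls above them. This equilibrium is their *response*. The game has a *unique open-loop Stackelberg solution* if it is solvable up to level $L$.

Uniqueness of the followers' response is likewise part of the definition in [10]. Theorem 1 will show that solvability does not depend on $\omega$, and that the solution is a linear function $(x^*,u^*)=\mathcal U\omega$. We denote by $X$ the block of $\mathcal U$ that maps $s$ to $x^*$.

### 2.3 Memory

The next notion measures how much a solution procedure has to carry from one stage to the next.

**Definition 3.** Consider a game with a unique solution. Let $\sigma=(s_1,\dots,s_k)$ range over the closed unit ball, with all other data fixed. The *memory* $\operatorname{mem}_k(\varepsilon)$ is the least $q$ for which there is a continuous map $\sigma\mapsto z\in\mathbb R^q$ such that some function of $z$ is always within distance $\varepsilon$ of $(x_{k+1}^*,\dots,x_T^*)$.

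Thus an affine forward recursion for the solution has dimension at least $\operatorname{mem}_k(0)$ at stage $k$, provided that its later coefficients do not depend on $s_1,\dots,s_k$. The recursion in Theorem 10 of [10] is of this kind.

The following lemma combines the Hankel ranks of realization theory [7] with the antipodal argument of DeVore, Howard and Micchelli (1989) [6]. Let $X^{[k]}$ be the block of $X$ with row stages $>k$ and column stages $\le k$.

**Lemma 1.** *The memory $\operatorname{mem}_k(\varepsilon)$ is the number of singular values of $X^{[k]}$ that exceed $\varepsilon$.*

**Proof.** Call this number $j$. The coordinates of $\sigma$ along the first $j$ right singular vectors suffice. If $q<j$, the Borsuk–Ulam theorem gives a unit vector $\sigma$ in the span of these vectors such that $\sigma$ and $-\sigma$ have the same image $z$. The two trajectories are $2\|X^{[k]}\sigma\|>2\varepsilon$ apart, so no point is within $\varepsilon$ of both. ∎

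### 2.4 Some results about matrices

The first result is a case of the nullity theorem of Fiedler and Markham (1986) [8]. Square brackets select rows and columns.

**Lemma 2.** *Let $V$ be an invertible matrix over a field, and let $\mathcal I,\mathcal J$ partition its index set. Then $V[\mathcal I,\mathcal J]$ and $V^{-1}[\mathcal I,\mathcal J]$ have the same rank.*

**Proof.** Both kernels are isomorphic to the space of pairs $(v,Vv)$ in which both vectors are supported on $\mathcal J$. ∎

For a real square matrix put $\operatorname{Sym}V=(V+V')/2$.

**Lemma 3.** *If $\operatorname{Sym}V\ge cI$ with $c>0$, then $V$ is invertible, $\|V^{-1}\|\le1/c$ and $\operatorname{Sym}(V^{-1})>0$.*

**Proof.** Use $c\|v\|^2\le v'Vv\le\|v\|\|Vv\|$ and $\operatorname{Sym}(V^{-1})=(V^{-1})'(\operatorname{Sym}V)V^{-1}$. ∎

## 3 Exact Open-Loop Stackelberg Equilibrium Solutions

This section first characterizes unique solvability. It then derives the recursion, proves its minimality and compares the results with [10].

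### 3.1 Optimality conditions

Groups of leaders and followers go back to Simaan and Cruz (1973) [17]. Multilevel linear-quadratic games in continuous time were studied by Medanic and Radojevic (1978) [15] and Li and Yu (2018) [14]. For two players in discrete time, Xu, Zhang and Chai (2015) [18] give necessary and sufficient conditions, and Ghosh and Reddy (2026) [9] allow inequality constraints. Khan et al. (2026) [12] treat hierarchies in which each player has at most one direct leader.

We use the classical device of adjoining multipliers to the optimality conditions of the lower levels (cf. Başar and Olsder (1999, Chapter 7) [3]). It produces square systems

$$E_ly^l=\Pi_l'v_l+c^l\qquad(0\le l\le L).\tag{4}$$

Here $y^l$ consists of $x$, the controls of the levels $1,\dots,l$ and multipliers. The matrix $\Pi_l$ extracts $x$ from $y^l$.

Start with $y^0=x$, $E_0=D$ and $c^0=0$. For $i\in N_l$ put $\mathcal B^i=\Pi_{l-1}'B^i$. Let $\mathcal Q^i$ act on $y^{l-1}$ as $Q^i$ on $x$, as $R^{ij}$ on $u^j$, and as zero on the multipliers. Let $\tilde y^i$ be the corresponding vector of targets. The system of level $l$ has the unknown $y^l=(y^{l-1},(u^i,\lambda^i)_{i\in N_l})$ and reads

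$$E_{l-1}y^{l-1}-\sum_{i\in N_l}\mathcal B^iu^i=\Pi_{l-1}'v_l+c^{l-1},\tag{5a}$$

$$R^{ii}u^i+(\mathcal B^i)'\lambda^i=R^{ii}\tilde u^{ii}\qquad(i\in N_l),\tag{5b}$$

$$E_{l-1}'\lambda^i-\mathcal Q^iy^{l-1}=-\mathcal Q^i\tilde y^i\qquad(i\in N_l).\tag{5c}$$

When ordered by stages, $E_l$ is block tridiagonal. Its block size satisfies $d_0=p$ and $d_l=(1+n_l)d_{l-1}+\sum_{i\in N_l}m_i$. Hence

$$d:=d_L\le(p+m)\prod_l(1+n_l).$$

**Theorem 1.** *An affine-quadratic game with $L$ levels has a unique open-loop Stackelberg solution if and only if, for $l=1,\dots,L$,*

- *$E_l$ is nonsingular, and*
- *for every $i\in N_l$,*

$$R^{ii}+(E_{l-1}^{-1}\mathcal B^i)'\,\mathcal Q^i\,(E_{l-1}^{-1}\mathcal B^i)\ge0.\tag{6}$$

*The solution is then read off from (4) with $l=L$. For convex games (6) holds automatically, and unique solvability can be decided in $O(Td^3)$ operations. Every convex chain has a unique solution.*

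**Proof.** We show by induction that solvability up to level $l$ is equivalent to the conditions for the levels $1,\dots,l$, and that (4) then gives the state and the responses.

*Basis.* For $l=0$, (4) is the state equation, and $D$ is nonsingular.

*Inductive step.* Let the game be solvable up to level $l-1$. Then (5a) determines $y^{l-1}$ as an affine function of the controls of level $l$. Its derivative with respect to $u^i$ is $E_{l-1}^{-1}\mathcal B^i$. After this substitution, the Hessian of $J^i$ in $u^i$ is the matrix in (6). The gradient is $R^{ii}(u^i-\tilde u^{ii})+(\mathcal B^i)'\lambda^i$, where $\lambda^i$ is determined by (5c).

If (6) fails, player $i$ has no best reply. If it holds for all $i\in N_l$, the Nash equilibria are the common zeros of the gradients. They therefore correspond bijectively to the solutions of (5). This square system has exactly one solution if and only if $E_l$ is nonsingular, which completes the induction.

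In a convex game the matrix in (6) is positive definite. In particular, a level with one player has a unique response. Banded Gaussian elimination with row interchanges tests $E_l$ in $O(Td_l^3)$ operations. Since $d_l\ge2d_{l-1}$, all tests together take $O(Td^3)$. ∎

### 3.2 Results for affine-quadratic games with arbitrarily many levels

In [10] the costates are expressed as functions of the forward variables, which is not always possible. We instead propagate the whole solution space of the remaining equations, as is customary for linear boundary value problems [2]. Put

$$r=\frac p2\Big[\prod_{l=1}^L(1+n_l)+\prod_{l=1}^L(1-n_l)\Big].\tag{7}$$

For two levels $r=p(1+n_1n_2)$, and for a chain $r=p\,2^{L-1}$.

**Theorem 2.** *If the game has a unique open-loop Stackelberg solution, the stage components $y_k$ of $y^L$, which contain $x_k^*$ and all $u_k^{i*}$, are given by*

$$y_k=G_kz_{k-1}+g_k,\qquad z_k=\Phi_kz_{k-1}+\phi_k,\qquad z_0=0,\tag{8}$$

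*with $z_k\in\mathbb R^r$. The coefficients of stage $k$ depend only on the data of the stages $k,\dots,T$. All of them are computed by one backward pass in $O(Td^3)$ operations. Moreover, $\operatorname{mem}_k(0)\le r$ for every $k$.*

**Proof.** In (5), only the terms $E_{l-1}y^{l-1}$ and $E_{l-1}'\lambda^i$ connect different stages. By induction, $E_l$ connects different stages in the same way as a direct sum of $f_l$ copies of $D$, $b_l$ copies of $D'$ and a zero matrix, where

$$f_0=1,\quad b_0=0,\qquad f_l=f_{l-1}+n_lb_{l-1},\quad b_l=b_{l-1}+n_lf_{l-1}.\tag{9}$$

Since $f_l\pm b_l=(1\pm n_l)(f_{l-1}\pm b_{l-1})$, we have $pf_L=r$. The equations of stage $k$ therefore have the form

$$U_kPy_{k-1}+V_ky_k+Y_ky_{k+1}=c_k,\qquad U_1=0,\quad Y_T=0,\tag{10}$$

where $P$ selects $r$ fixed coordinates. Their coefficients involve only the data of the stages $k$ and $k+1$.

For $0\le k\le T$, let $\mathcal S_k$ be the set of all $(\xi,y_{k+1},\dots,y_T)$ that satisfy the equations of the stages $k+1,\dots,T$ with $Py_k$ replaced by $\xi\in\mathbb R^r$. These equations are linearly independent, being rows of the nonsingular matrix $E_L$. There are $r$ more unknowns than equations, so $\mathcal S_k$ is an affine space of dimension exactly $r$.

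We construct affine bijections $\mathbb R^r\to\mathcal S_k$ by backward induction. Only their first two components $\xi=\Psi_kz_k+\psi_k$ and $y_{k+1}=G_{k+1}z_k+g_{k+1}$ are needed for the next step.

*Basis.* Put $\Psi_T=I$, $\psi_T=0$, $G_{T+1}=0$ and $g_{T+1}=0$.

*Inductive step.* Through the parametrization of $\mathcal S_k$, the points of $\mathcal S_{k-1}$ correspond bijectively to the solutions $(\xi,y_k,z_k)$ of

$$U_k\xi+V_ky_k+Y_k(G_{k+1}z_k+g_{k+1})=c_k,\qquad Py_k=\Psi_kz_k+\psi_k.\tag{11}$$

These solutions thus form an affine space of dimension $r$. In $O(d^3)$ operations, Gaussian elimination parametrizes it as

$$\xi=\Psi_{k-1}z_{k-1}+\psi_{k-1},\qquad y_k=G_kz_{k-1}+g_k,\qquad z_k=\Phi_kz_{k-1}+\phi_k.$$

This completes the induction.

Since $U_1=0$, every point of $\mathcal S_0$ yields the solution of (10), and we may take $z_0=0$. Finally, $\mathcal S_k$ does not depend on $s_1,\dots,s_k$. Hence $X^{[k]}$ has rank at most $r$, and Lemma 1 gives the last assertion. ∎

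**Remark 1.** For a convex game the computation proceeds in this order:

1. Assemble $E_1,\dots,E_L$ from (5) and test them for nonsingularity.
2. Parametrize the solutions of (11) for $k=T,\dots,1$.
3. Evaluate (8) for $k=1,\dots,T$.

### 3.3 Minimality of the recursion

The growth of (4) with $L$ might be an artefact of the multipliers. For games with lexicographic preferences, Lee et al. (2026) [13] show that a similar exponential growth can indeed be removed. We prove that the dimension (7) cannot be reduced. We know of no earlier lower bound of this kind.

Put $X_l=\Pi_lE_l^{-1}\Pi_l'$, so that $X_0=D^{-1}$ and $X_L=X$.

**Lemma 4.** *Let $R^{ii}>0$ and $R^{ij}=0$ for $j\ne i$, and put $S^i=B^i(R^{ii})^{-1}(B^i)'$. Suppose that $E_0,\dots,E_{l-1}$ are nonsingular. Then $E_l$ is nonsingular exactly when the inverse in the following formula exists, and in that case*

$$X_l=\Big(I+\sum_{i\in N_l}X_{l-1}S^iX_{l-1}'Q^i\Big)^{-1}X_{l-1}.\tag{12}$$

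*Consequently the matrices $D_l=X_l^{-1}$ exist and satisfy*

$$D_l=D_{l-1}+\sum_{i\in N_l}S^iX_{l-1}'Q^i.\tag{13}$$

**Proof.** Take all targets zero. Equations (5b) and (5c) give $B^iu^i=-S^iX_{l-1}'Q^ix$, and (5a) gives $x=X_{l-1}(v_l+\sum_{i\in N_l}B^iu^i)$. Each solution $x$ of the combined equation extends uniquely to a solution of (5). ∎

**Theorem 3.** *Fix $p$, the $m_i\ge1$, the levels, the horizon $T$, and a stage $k$ with $r\le k\le T-r$. There is a nonzero polynomial in the entries of the matrices in (1) and (2) such that every convex game at which it does not vanish has a unique open-loop Stackelberg solution with*

$$\operatorname{mem}_k(0)=r.$$

*In particular, this holds for almost every convex game.*

**Proof.** The determinants of the $E_l$ are polynomials in the data, and the minors of $X$ are rational functions. By Theorems 1 and 2 and Lemma 1, it suffices to find one game with all $E_l$ nonsingular and $\operatorname{rank}X^{[k]}\ge r$. We take $R^{ij}=0$ for $j\neq i$.

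First let $p=1$. Regard all $A_h,S_h^i,Q_h^i$ as indeterminates, and define $X_l$ by (12) over the field of rational functions. The inverses exist because they exist at $S^i=0$. For sets of stages write $\mathcal I>\mathcal J$ if every element of $\mathcal I$ exceeds every element of $\mathcal J$.

*Claim.* For every horizon, $\det X_l[\mathcal I,\mathcal J]$ is a nonzero rational function in each of the following cases:

- $\mathcal I>\mathcal J$ and $|\mathcal I|=|\mathcal J|=f_l$;
- $\mathcal J>\mathcal I$ and $|\mathcal I|=|\mathcal J|=b_l$.

Empty determinants equal 1.

We first observe that stages can be made idle. Let $K_0\subset K$, and put $A_h=1$ and $S_h^i=Q_h^i=0$ for $h\notin K_0$. Then $X_0[K_0,K_0]$ is the matrix $X_0$ of the shorter game with stage set $K_0$. In the matrix inverted in (12), the columns outside $K_0$ are those of the identity, and the $K_0$ block involves only $X_{l-1}[K_0,K_0]$. By induction, the inverses exist for the long game whenever they exist for the short one, and $X_l[K_0,K_0]$ is the matrix $X_l$ of the short game. For each $l$ it is therefore enough to prove the claim when $K=\mathcal I\cup\mathcal J$.

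*Basis.* The entries of $X_0$ below the diagonal are products of the $A_h$, and $b_0=0$.

*Inductive step.* Let $\mathcal I>\mathcal J$ partition $K$, both sets having size $f_l$. By the induction hypothesis and Lemma 2, there are subsets $\mathcal I_0\subset\mathcal I$ and $\mathcal J_0\subset\mathcal J$ of size $f_{l-1}$ with $\det D_{l-1}[\mathcal I_0,\mathcal J_0]\ne0$. By (9), the remaining rows and columns can be divided into sets $\mathcal I_i$ and $\mathcal J_i$ of size $b_{l-1}$, one pair for each $i\in N_l$.

By (13), $\det D_l[\mathcal I,\mathcal J]$ is a polynomial in the indeterminates of level $l$. Substitute $S_h^i=t$ for $h\in\mathcal I_i$ and $Q_h^i=1$ for $h\in\mathcal J_i$, and set the others to zero. The sum in (13) then consists of the blocks $tX_{l-1}[\mathcal J_i,\mathcal I_i]'$, which occupy disjoint rows and columns. The coefficient of $t^{n_lb_{l-1}}$ in the determinant is

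$$\pm\det D_{l-1}[\mathcal I_0,\mathcal J_0]\prod_{i\in N_l}\det X_{l-1}[\mathcal J_i,\mathcal I_i].$$

It is nonzero by the second case of the induction hypothesis. Hence $D_l[\mathcal I,\mathcal J]$ is nonsingular, and by Lemma 2 so is $X_l[\mathcal I,\mathcal J]$. The case $\mathcal J>\mathcal I$ follows by the same argument with $f$ and $b$ interchanged. This proves the claim.

For general $p$, divide $K$ into its residue classes modulo $p$ and assign one state coordinate to each class. Take $A_h,S_h^i,Q_h^i$ diagonal, with each coordinate idle outside its class. Then $X$ is a direct sum of $p$ matrices of the scalar kind. Each class has at least $f_L$ stages on either side of the cut after stage $k$. By the claim, we can choose positive values of the free entries for which all inverses exist and each coordinate contributes rank at least $f_L$. Each $S_h^i$ is positive semidefinite of rank one, so it is realized by some $B_h^i$ with $R_h^{ii}=I$. This game has $\operatorname{rank}X^{[k]}\ge pf_L=r$. ∎

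### 3.4 Special case: Games with two levels

Taking $L=2$ in Theorems 1–3 answers the question of [10] about several leaders for the open-loop information pattern.

**Corollary 1.** *A convex game with $n_2$ leaders and $n_1$ followers has a unique open-loop Stackelberg solution if and only if $E_1$ and $E_2$ are nonsingular. The solution is then given by (8) with $r=p(1+n_1n_2)$. For almost every such game, $\operatorname{mem}_k(0)=r$ whenever $r\le k\le T-r$.*

For one leader $r=np$, so the dimension used in [10] is optimal. In the next two remarks player 1 leads, player 2 follows, and unspecified data are zero.

**Remark 2.** Theorem 2 covers more games than Theorem 10 of [10], even with two players. Let $T=p=2$, $R^{ii}=I$, $A_2=B_2^1=I$ and

$$B_1^2=\begin{pmatrix}3\\-4\end{pmatrix},\qquad Q_2^1=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad Q_2^2=\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

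This convex chain has a unique solution. In the notation of [10], however, $L_1^{2\mu}=(I+Q_2^1)^{-1}Q_2^2$. The coefficient of $N_0^{2x}$ in its defining equation is then $1+(B_1^2)'L_1^{2\mu}B_1^2=0$, so that recursion breaks down.

**Remark 3.** Condition (6) cannot be dropped. Let $T=p=1$, $B^1=B^2=Q^2=R^{11}=R^{22}=1$ and $R^{12}=-8$. The follower answers with $u^2=-u^1/2$, and the leader's cost $-(u^1)^2/2$ has no minimum. The two scalars required to be invertible in Theorem 10 of [10] equal $2$ and $-2$. That theorem therefore needs an additional convexity assumption on the leader's cost.

## 4 Approximate Open-Loop Stackelberg Equilibrium Solutions

Theorem 3 leaves open whether a small error makes a small memory possible. This section shows that in general it does not, and then gives a class of games in which it does.

### 4.1 Results for games with arbitrary weights

In the following games the uncontrolled state forgets every input after two stages. Nevertheless, the equilibrium repeats an input exactly, with a delay exponential in $L$.

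**Theorem 4.** *For every positive multiple $L$ of 6 there is a time-invariant convex chain with scalar controls, $p=4L/3+2$ and*

$$A^2=0,\quad\|A\|=1,\quad\|B^i\|\le\sqrt2,\quad\|Q^i\|\le11,\quad R^{ii}=1,\quad R^{ij}=0\ \ (j\ne i),$$

*such that $\operatorname{mem}_k(\varepsilon)\ge2^{L/3}$ whenever $\varepsilon<2/5$ and $2^{L/3}\le k\le T-2^{L/3}$.*

**Proof.** For $\xi,\eta\in\mathbb R^p$ let $X(\eta,\xi)$ be the $T\times T$ matrix with entries $\eta'X_{kh}\xi$. Suppose that a new top player is added, with $B_k=\xi_*$, $Q_k=\eta_*\eta_*'$ and own control weight 1. Put $H=X(\eta_*,\xi_*)$. By (12) and the identity $(I+UV)^{-1}=I-U(I+VU)^{-1}V$, the matrix $X^+$ of the enlarged chain satisfies

$$X^+(\eta,\xi)=X(\eta,\xi)-X(\eta,\xi_*)\,H'(I+HH')^{-1}X(\eta_*,\xi).\tag{14}$$

Let $Z$ be the $T\times T$ matrix with ones on the first subdiagonal and zeros elsewhere. Every power $G$ of $Z$ or of $Z'$ satisfies $GG'G=G$. For $H=tG$ this gives $H'(I+HH')^{-1}=\frac t{1+t^2}G'$.

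*Basis.* Start with $p=2$, no players, orthonormal vectors $\xi,\eta$ and $A=\eta\xi'$. Then $X(\eta,\xi)=Z$.

*Inductive step.* Suppose that $X(\eta,\xi)=G$ is a power of $Z$ or $Z'$. Append four state coordinates $e_0,\dots,e_3$ on which $A$ and the existing $B^i,Q^i$ vanish. This replaces $X$ by $X\oplus I$. Define

$$\xi_0=e_0,\qquad\xi_1=\xi+e_1,\qquad\xi_2=\xi+e_2,\qquad\xi_3=e_3,$$

$$\eta_0=-\tfrac52e_2,\qquad\eta_1=\eta+2e_0,\qquad\eta_2=\eta+e_0+e_3,\qquad\eta_3=2e_1+e_2+e_3.$$

Add three top players in turn, with $(\xi_*,\eta_*)=(\xi_j,\eta_j)$ for $j=1,2,3$. We follow the array of the $X(\eta_i,\xi_j)$ through (14), dropping each index once its player has been added:

$$\begin{pmatrix}0&0&-\frac52I&0\\2I&G&G&0\\I&G&G&I\\0&2I&I&I\end{pmatrix}\to\begin{pmatrix}0&-\frac52I&0\\I-GG'&\frac12G&I\\-2G'&I-G'G&I\end{pmatrix}\to\begin{pmatrix}0&G'\\-2G'&I\end{pmatrix}\to(G')^2.$$

The factors $H'(I+HH')^{-1}$ in the three steps are $\frac12G'$, $\frac25G'$ and $\frac12I$. The second step uses $G'(I-GG')=(I-G'G)G'=0$. We continue with $(\xi,\eta)=(\xi_0,\eta_0)$.

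The number $L/3$ of rounds is even, so in the end $X(\eta,\xi)=Z^q$ with $q=2^{L/3}$, $\|\xi\|=1$ and $\|\eta\|=5/2$. For $q\le k\le T-q$, the block of $Z^q$ with rows $>k$ and columns $\le k$ has $q$ singular values equal to 1. Hence $X^{[k]}$ has at least $q$ singular values $\ge2/5$, and Lemma 1 applies. The bounds on the data can be read off from the construction. ∎

### 4.2 Results for games with common weights

We now let the players measure deviations by the same matrices. Their targets, input matrices and own control weights remain arbitrary. For open-loop Nash games, a common state weight is a known sufficient condition for existence; see Abraham and Kulkarni (2015) [1].

**Definition 4.** A game has *common weights* if, after each $J^i$ has been multiplied by a suitable positive number,

- $Q_k^i=Q_k>0$ and $R_k^{ii}>0$ for all $i$, and
- $R_k^{ij}=C_k^j\ge0$ whenever $i$ is above $j$.

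The game is *normalized* if, in addition, $Q_k=I$ and $R_k^{ii}=I$.

The remaining $R_k^{ij}$ do not affect the solution. Normalization is achieved by passing to the variables $Q_k^{1/2}x_k$ and $(R_k^{ii})^{1/2}u_k^i$. It turns the condition $C_k^j\le2R_k^{jj}$ into $C_k^j\le2I$.

For a normalized game put $S_l=\sum_{j\in N_l}B^j(B^j)'$ and $\bar S_l=\sum_{j\in N_l}B^jC^j(B^j)'$. Define positive definite matrices by

$$W_0=DD',\qquad M_l=(W_{l-1}+S_l)^{-1},\qquad W_l^{-1}=M_l(W_{l-1}+\bar S_l)M_l.\tag{15}$$

**Lemma 5.** *A normalized game with common weights has a unique open-loop Stackelberg solution, which is obtained as follows. Start from $h_0^i=W_0^{-1}D\tilde x^i$. For $l=1,\dots,L$, for $j\in N_l$ and for $i$ above level $l$, put*

$$\begin{aligned}t^j&=\tilde u^{jj}+(B^j)'h_{l-1}^j,\qquad e_l=\sum_{j\in N_l}B^jt^j,\\h_l^i&=(I-M_lS_l)h_{l-1}^i+M_l\sum_{j\in N_l}B^jC^j(t^j-\tilde u^{ij})-W_l^{-1}e_l.\end{aligned}\tag{16}$$

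*Then, starting from $v_L=s$, put for $l=L,\dots,1$*

$$u^j=t^j-(B^j)'M_l(v_l+e_l)\quad(j\in N_l),\qquad v_{l-1}=v_l+\sum_{j\in N_l}B^ju^j.\tag{17}$$

*Finally, $x=D'W_0^{-1}v_0$.*

**Proof.** For $i$ above level $l$, consider the terms of $J^i$ that involve the state and the controls of the levels $1,\dots,l$. We show that, after substitution of the responses, their sum is a quadratic function of $v_l$ with gradient $W_l^{-1}v_l-h_l^i$.

*Basis.* For $l=0$ the function is $\frac12\|D^{-1}v_0-\tilde x^i\|^2$, which has the stated gradient.

*Inductive step.* Put $\zeta=W_{l-1}^{-1}v_{l-1}$. The cost of player $j\in N_l$ is strictly convex in $u^j$, and his first-order condition is $u^j=t^j-(B^j)'\zeta$. These conditions give $W_{l-1}\zeta=v_l+e_l-S_l\zeta$, which has the unique solution $\zeta=M_l(v_l+e_l)$. So the response is unique and is given by (17).

The derivatives of $v_{l-1}$ and $u^j$ with respect to $v_l$ are $W_{l-1}M_l$ and $-(B^j)'M_l$. The required gradient is therefore

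$$M_lW_{l-1}(\zeta-h_{l-1}^i)-M_l\sum_{j\in N_l}B^jC^j\big(t^j-(B^j)'\zeta-\tilde u^{ij}\big).$$

By (15) and $M_lW_{l-1}=I-M_lS_l$, it equals $W_l^{-1}v_l-h_l^i$. ∎

Evaluating these formulas directly takes a number of operations cubic in $T$. Theorem 2 is linear in $T$ but exponential in $L$. To avoid both costs we cut the horizon into pieces.

For a single decision maker, such decompositions were justified by Xu and Anitescu (2018) [19]; see also the sensitivity estimates of Shin, Anitescu and Zavala (2022) [16]. Turnpike estimates for $N$-player differential games are given by Cohen and Zitridis (2026) [4]. Our proof uses the exponential weights of Combes and Thomas (1973) [5]. The additional ingredient is identity (19) below, which makes the rate of decay independent of the number of levels.

**Theorem 5.** *Consider a normalized game with common weights in which $C_k^j\le2I$ for all $j$ and $k$. Let $a,\beta,\gamma\ge1$ be given bounds for $\|A_k\|$, $\|B_k^i\|$ and $\|D^{-1}\|$, respectively. For $0<\varepsilon<1$ put*

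$$\alpha=\frac1{2\gamma\sqrt a},\qquad\Lambda=(20na\beta^2\gamma^2)^{2L+3},\qquad w=\Big\lceil\frac1\alpha\log\frac\Lambda\varepsilon\Big\rceil.$$

*Then the following statements hold.*

1. *The block of $\mathcal U$ from stage $h$ to stage $k$ has norm at most $\Lambda e^{-\alpha|k-h|}$.*
2. *$\operatorname{mem}_k(\varepsilon)\le pw$ for every $k$.*
3. *A vector within distance $\varepsilon\|\omega\|$ of $(x^*,u^*)$ can be computed in $O\big(Tn^2(p+m)^3w^2\big)$ operations.*

**Proof.** For $\Gamma\subset\{2,\dots,T\}$, define the *cut game* by replacing $A_k$ with zero for $k\in\Gamma$. We mark its matrices with a hat. By Lemma 5 it splits into independent games on the intervals between the cuts. Its matrix $\hat D^{-1}$ consists of diagonal blocks of $D^{-1}$, so $\|\hat D^{-1}\|\le\gamma$.

Let $(\delta_k)$ be any real sequence with $|\delta_k-\delta_{k-1}|\le1$ for all $k\geq2$, and $\delta_{k-1}=\delta_k=0$ for $k\in\Gamma$.

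Form the direct sum of the original game and the cut game: states, controls and targets become pairs, and costs are added. This doubled game satisfies the hypotheses with the same $n,a,\beta,\gamma$. Its solution operator is $\mathcal U\oplus\hat{\mathcal U}$. Let $\Sigma$ interchange the members of each pair, and let $\Theta$ act on every variable of stage $k$ as $\exp(\alpha\delta_k\Sigma)$. We claim that

$$\|\Theta(\mathcal U\oplus\hat{\mathcal U})\Theta^{-1}\|\le\Lambda/4.\tag{18}$$

In the proof of (18), all matrices belong to the doubled game, and we write $V^\Theta=\Theta V\Theta^{-1}$. This conjugation leaves $B^j$, $(B^j)'$, $C^j$, $S_l$ and $\bar S_l$ unchanged. We first show that $\operatorname{Sym}W_l^\Theta\ge(2\gamma^2)^{-1}I$ for all $l$.

*Basis.* The matrix $W_0\ge\gamma^{-2}I$ is block tridiagonal, with diagonal blocks $I+A_kA_k'$ and subdiagonal blocks $-A_k$. If $k\notin\Gamma$, then $A_k$ commutes with $\Sigma$. If $k\in\Gamma$, then $\Theta$ is the identity at the stages $k-1$ and $k$.

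In both cases conjugation fixes the diagonal block. It multiplies the blocks $(k,k-1)$ and $(k-1,k)$ by $e^{\tau_k\Sigma}$ and $e^{-\tau_k\Sigma}$, where $\tau_k=\alpha(\delta_k-\delta_{k-1})$. Since $\Sigma^2=I$, the subdiagonal blocks of $\operatorname{Sym}W_0^\Theta$ are $-\cosh(\tau_k)A_k$. Hence

$$\|\operatorname{Sym}W_0^\Theta-W_0\|\le2a(\cosh\alpha-1)\le2a\alpha^2=\frac1{2\gamma^2}.$$

The same description shows that $D^\Theta$ and $(D')^\Theta$ have norm at most $1+ae^\alpha\le3a$.

*Inductive step.* Write $W_{l-1}+S_l=(W_{l-1}+\bar S_l)+(S_l-\bar S_l)$. Inverting the last equation of (15) and expanding gives

$$W_l=W_{l-1}+(2S_l-\bar S_l)+(S_l-\bar S_l)(W_{l-1}+\bar S_l)^{-1}(S_l-\bar S_l).\tag{19}$$

The same identity holds with $W^\Theta$ in place of $W$. The second term is positive semidefinite because $C^j\le2I$. The third has a positive semidefinite symmetric part, by Lemma 3 applied to $W_{l-1}^\Theta+\bar S_l$. Thus $\operatorname{Sym}W_l^\Theta\ge\operatorname{Sym}W_{l-1}^\Theta$, which completes the induction.

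By Lemma 3, all $M_l^\Theta$ and $(W_l^{-1})^\Theta$ have norm at most $2\gamma^2$. We now estimate the formulas of Lemma 5 in the norm $|v|=\|\Theta v\|$. Let $|\omega|\le1$ and $\kappa=20na\beta^2\gamma^2$. Then $|h_0^i|\le\kappa$. If all $|h_{l-1}^i|\le\nu$ with $\nu\ge1$, then (16) gives

$$|t^j|\le2\beta\nu,\qquad|e_l|\le2n\beta^2\nu,\qquad|h_l^i|\le(1+18n\beta^2\gamma^2)\nu\le\kappa\nu.$$

So all these vectors have norm at most $\kappa^{L+1}$. If $|v_l|\le\nu$ with $\nu\ge\kappa^{L+1}$, then (17) gives $|u^j|\le5\beta\gamma^2\nu$ and $|v_{l-1}|\le\kappa\nu$. Hence $x$ and each $u^j$ have norm at most $\kappa^{2L+2}$. Since $\sqrt{n+1}\le\kappa/4$, this proves (18).

We return to the original game. Let $\Delta$ multiply the variables of stage $k$ by $e^{\alpha\delta_k}$.

For statement 1, take $\Gamma=\emptyset$ and apply (18) to pairs $(\omega,\omega)$. This gives $\|\Delta\mathcal U\Delta^{-1}\|\le\Lambda$. The choices $\delta_k=k$ and $\delta_k=-k$ yield the assertion.

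For general $\Gamma$, apply (18) to $(\omega,-\omega)$ and add the two members of the result. We have $\Theta^{-1}(\omega,-\omega)=(\Delta\omega,-\Delta\omega)$, and $\Theta$ multiplies the sum of a pair by $\Delta$. Therefore

$$\|\Delta(\mathcal U-\hat{\mathcal U})\Delta\|\le\Lambda/2.\tag{20}$$

For nonempty $\Gamma$ we now let $\delta_k$ be the distance from $k$ to $\Gamma\cup(\Gamma-1)$.

For statement 2, take $\Gamma=\{k+1\}$, so that $\hat X^{[k]}=0$. By (20), the columns of $X^{[k]}$ belonging to the stages $\le k-w$ form a matrix of norm at most $\varepsilon$. There are at most $pw$ other columns, and Lemma 1 applies.

For statement 3, solve two cut games. The first has its cuts at the stages congruent to $1$ modulo $4w$, and the second at those congruent to $2w+1$. If either has no cut, its solution is exact. Otherwise every stage has $\delta_k\ge w$ in at least one of the two games, and we take its variables from that game. By (20), each game contributes an error of at most $\frac12\Lambda e^{-\alpha w}\|\omega\|\le\frac12\varepsilon\|\omega\|$.

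On an interval of length $\ell\le4w$, formulas (15)–(17) take $O(n^2(p+m)^3\ell^3)$ operations, because $L\le n$. The lengths add up to $T$ in each game, which gives the stated count. ∎

**Remark 4.** If the normalized uncontrolled system is exponentially stable, say $\|A_k\cdots A_{h+1}\|\le c\,q^{k-h}$ with $q<1$, then one can take $\gamma=c/(1-q)$ for every $T$. For fixed $a,\beta,\gamma$ we have

$$w=O\big(L\log(2n)+\log(1/\varepsilon)\big).$$

The operation count is then linear in $T$ and polynomial in $n,p,m$ and $\log(1/\varepsilon)$. The games of Theorem 4 admit $a=1$, $\beta=\sqrt2$, $\gamma=2$ and have no cross control weights. The assumption on the state weights therefore cannot simply be omitted.

### 4.3 Special case: Scalar chains with common weights

Throughout this subsection $p=m=1$, $A_k=\frac12$ for $k\ge2$, $Q_k^i=R_k^{ii}=1$, and player $l$ forms level $l$. The matrix $W_0$ is tridiagonal with off-diagonal entries $-\frac12$, and its spectrum lies in $[\frac14,\frac94]$.

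The first proposition shows that the error in Theorem 5 is needed: the exact memory remains exponential.

**Proposition 1.** *Let $B_k^i=1$ and $R_k^{ij}=0$ for $j\ne i$. Then $\operatorname{mem}_k(0)=2^{L-1}$ whenever $2^{L-1}\le k\le T-2^L$.*

**Proof.** Formula (12) becomes $X_l=X_{l-1}(I+X_{l-1}'X_{l-1})^{-1}$. Hence $X_l=D'\pi_l(W_0)\theta_l(W_0)^{-1}$ with the polynomials

$$\pi_1=1,\quad\theta_1=1+t,\qquad\pi_l=\pi_{l-1}\theta_{l-1},\quad\theta_l=\theta_{l-1}^2+t\,\pi_{l-1}^2.$$

By induction, $\theta_l(0)=1$, the polynomials $\pi_l$ and $\theta_l$ are coprime, and their degrees are $2^{l-1}-1$ and $2^{l-1}$. Put $q=2^{L-1}$.

Suppose that $v$ and $Xv$ both vanish after stage $k$, and let $y=\theta_L(W_0)^{-1}v$. Since $D'$ is upper triangular and invertible, both $\pi_L(W_0)y$ and $\theta_L(W_0)y$ vanish after stage $k$. Bézout's identity, with cofactors of degree less than $q$, shows that $y$ vanishes after stage $k+q-1$.

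If $y\neq0$ and $h$ is its last nonzero position, then $h+q\le T$, and entry $h+q$ of $\theta_L(W_0)y=v$ is nonzero. Thus $h\le k-q$. The kernel of $X^{[k]}$ therefore has dimension at most $k-q$, so its rank is at least $q$. Theorem 2 gives the opposite inequality. ∎

The second proposition shows that statement 1 of Theorem 5 fails if the factor 2 is replaced by any larger number, even when $\Lambda$ may depend arbitrarily on $L$.

**Proposition 2.** *Let $R_k^{ij}=\theta>2$ for $j\ne i$. There are time-invariant coefficients $B^1,B^2,\ldots\in(0,1]$ and a number $\rho>1$ with the following property. If, for every $L$, the chain of the first $L$ players satisfies*

$$|X_{kh}|\le\Lambda_Le^{-\alpha_L|k-h|}\qquad\text{for all }T,k,h,$$

*with $\alpha_L>0$, then $\alpha_L=O(\rho^{-L})$ as $L\to\infty$.*

**Proof.** Choose $y_*>\theta/(\theta-2)$ and put

$$\lambda=\frac{(y_*+1)^2}{y_*(y_*+\theta)}<1,\qquad\chi(y)=\frac{(y+1)^2}{\lambda(y+\theta)},\qquad(B^l)^2=\frac{\lambda^{l-1}}{y_*}.$$

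Then $\chi(y_*)=y_*$. The derivative of $\chi$ at this point is $\frac{2y_*}{y_*+1}-\frac{y_*}{y_*+\theta}$, which exceeds 1 by the choice of $y_*$. Fix $\rho$ strictly between 1 and this derivative.

Write $\chi^l$ for the $l$-th iterate. By (15), $W_l=(B^{l+1})^2\chi^l(y_*W_0)$. With zero targets, Lemma 5 gives $v_{l-1}=W_{l-1}M_lv_l$. Therefore

$$DX=F_L(y_*W_0),\qquad F_L(y)=\prod_{l=0}^{L-1}\frac{\chi^l(y)}{\chi^l(y)+1}.$$

The map $\chi$ fixes $\infty$, sends $-1$ to $0$, and maps $[0,\infty)$ into $(0,\infty)$. So if $\chi^{L-1}(y)=-1$, no earlier iterate equals $0$, $-1$ or $\infty$, and $y$ is a pole of $F_L$. Moreover, $-1$ is not periodic, so it has infinitely many iterated preimages.

Take a complex disc about $y_*$ on which the inverse branch of $\chi$ that fixes $y_*$ has Lipschitz constant at most $1/\rho$. Some iterate of $\chi$ takes the value $-1$ on this disc. Otherwise the iterates would omit at least three values and form a normal family by Montel's theorem, although their derivatives at the fixed point $y_*$ are unbounded. Applying the inverse branch repeatedly, we find for every large $L$ a pole of $F_L$ within $O(\rho^{-L})$ of $y_*$.

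Let $\mu(z)=\frac54-\frac12(z+z^{-1})$. The function $\mu-1$ has a simple zero $z_*$ on the unit circle. Hence $F_L(y_*\mu(z))$ has a pole $z_L$ with $|z_L-z_*|=O(\rho^{-L})$.

For a polynomial $F$, entry $(k+j,k)$ of $F(W_0)$ equals the $j$-th Fourier coefficient of $F\circ\mu$ once $k$ and $T-k$ are large. By uniform approximation on $[\frac14,\frac94]$, the same holds in the limit for every continuous $F$. The assumed bound on $X$ thus makes the Fourier coefficients of $F_L(y_*\mu(z))$ decay at least like $e^{-\alpha_L|j|}$. This rational function then has no pole with $\big|\log|z|\big|<\alpha_L$. Consequently $\alpha_L\le\big|\log|z_L|\big|=O(\rho^{-L})$. ∎

## 5 Conclusion

The open-loop Stackelberg theorem of [10] has been extended to any number of leaders and levels, under conditions that are necessary as well as sufficient. The dimension (7) of the resulting recursion is generically minimal away from the ends of the horizon. For stable games with common weights and cross weights at most twice the own weights, approximate solutions avoid the exponential dependence on the number of levels.

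Several questions remain. For chains, the worst-case memory at a fixed small error lies between the bounds $2^{L/3}$ of Theorem 4 and $p\,2^{L-1}$ of Theorem 2. Theorem 5 gives no horizon-independent bound for unstable systems. Proposition 2 excludes a uniform decay rate above the factor two, but it does not exclude other fast algorithms. The feedback information pattern has not been considered.

## Bibliography

[1] M. P. Abraham and A. A. Kulkarni. New results on the existence of open loop Nash equilibria in discrete time dynamic games. arXiv:1509.03597, 2015.

[2] U. M. Ascher, R. M. M. Mattheij and R. D. Russell. *Numerical Solution of Boundary Value Problems for Ordinary Differential Equations*. SIAM, 1995.

[3] T. Başar and G. J. Olsder. *Dynamic Noncooperative Game Theory*, 2nd ed. SIAM, 1999.

[4] A. Cohen and A. Zitridis. Turnpike estimates and limiting behavior for N-player differential games under displacement monotonicity. arXiv:2611.31906, 2026.

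[5] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34 (1973).

[6] R. A. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63 (1989).

[7] P. Dewilde and A.-J. van der Veen. *Time-Varying Systems and Computations*. Kluwer, 1998.

[8] M. Fiedler and T. L. Markham. Completing a matrix when certain entries of its inverse are specified. *Linear Algebra Appl.* 74 (1986).

[9] S. Ghosh and P. V. Reddy. Open-loop Stackelberg LQ difference games with coupled-affine inequality constraints: an exact OCP–LCS/LCQP reformulation. arXiv:2609.04928, 2026.

[10] P. Hungerländer. *Discrete-Time Dynamic Noncooperative Game Theory*. Diploma thesis, Alpen-Adria-Universität Klagenfurt, 2008. arXiv:1409.5225.

[11] P. Hungerländer and R. Neck. An algorithmic equilibrium solution for n-person dynamic Stackelberg difference games with open-loop information pattern. In *Computational Methods in Economic Dynamics*. Springer, 2011.

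[12] H. Khan, D. H. Lee, J. Li, T. Qiu, C. Ellis, J. Milzman, W. Suttle and D. Fridovich-Keil. Efficiently solving mixed-hierarchy games with quasi-policy approximations. arXiv:2602.01568, 2026.

[13] D. H. Lee, J. Li, L. Peters, G. Bakirtzis and D. Fridovich-Keil. Breaking exponential complexity in games of ordered preference: a tractable reformulation. arXiv:2603.26950, 2026.

[14] N. Li and Z. Yu. Forward-backward stochastic differential equations and linear-quadratic generalized Stackelberg games. *SIAM J. Control Optim.* 56 (2018).

[15] J. Medanic and D. Radojevic. Multilevel Stackelberg strategies in linear-quadratic systems. *J. Optim. Theory Appl.* 24 (1978).

[16] S. Shin, M. Anitescu and V. M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optim.* 32 (2022).

[17] M. Simaan and J. B. Cruz, Jr. A Stackelberg solution for games with many players. *IEEE Trans. Automat. Control* 18 (1973).

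[18] J. Xu, H. Zhang and T. Chai. Necessary and sufficient condition for two-player Stackelberg strategy. *IEEE Trans. Automat. Control* 60 (2015).

[19] W. Xu and M. Anitescu. Exponentially accurate temporal decomposition for long-horizon linear-quadratic dynamic optimization. *SIAM J. Optim.* 28 (2018).
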